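# AN UPCROSSING INEQUALITY FOR GRADIENT METHODS WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^1$ function, and let $A,B$ be sets at distance $\delta$, all definable in a polynomially bounded o-minimal structure. We prove that an arbitrary curve $x:[0,T]\to\mathbb R^n$ passes from $A$ to $B$ at most $C(1+\sqrt{TW}/\delta)$ times, where $W=\int|\dot x+\nabla f(x)|^2$ and $C$ is uniform in definable families. For the stochastic gradient method with Lipschitz gradient and finite variance, this gives an analogue of Doob's upcrossing inequality. It also shows that every Lipschitz definable function of the iterates has a limit, possibly infinite, even if the iterates are unbounded. The only exception is a run along which the gradient is unbounded and $f$ tends to $-\infty$. With stepsizes $t^{-\alpha}$, the convergence result holds for $\alpha>2/3$ under stochastic errors and for $\alpha>1/2$ under deterministic errors. Both exponents are sharp.

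**Key words.** gradient methods, incremental gradient methods, stochastic approximation, upcrossing inequality, o-minimal structures

**AMS subject classifications.** 62L20, 90C30, 03C64

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient. We study the iteration
$$x_{t+1}=x_t-\gamma_t\big(\nabla f(x_t)+w_t\big)\tag{1.1}$$
under the following hypotheses.

(a) The stepsizes are deterministic and positive, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

(b) For some constant $D$, the errors satisfy either
$$|w_t|\le D\gamma_t\big(1+|\nabla f(x_t)|\big)\tag{1.2}$$
or, for a filtration to which $x_t$ is adapted,
$$E[w_t\mid\mathcal F_t]=0,\qquad E[|w_t|^2\mid\mathcal F_t]\le D\big(1+|\nabla f(x_t)|^2\big).\tag{1.3}$$

(c) The function $f$ is definable in a polynomially bounded o-minimal structure. Examples are semialgebraic functions and their compositions with $\arctan$ and with analytic functions restricted to compact boxes.

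Under (a) and (b), Bertsekas and Tsitsiklis [BeT00] proved that almost surely either $f(x_t)\to-\infty$, or $f(x_t)$ has a finite limit and $\nabla f(x_t)\to0$. Their theorem needs no boundedness assumption, but it does not describe the iterates. If these escape to infinity, it leaves open whether a coordinate, the direction $x_t/|x_t|$, or the loss at one data point settles down. In the first alternative it leaves open whether the gradient does.

We answer these questions by means of one inequality. The number $N$ of passages of a curve between two definable sets at distance $\delta$ satisfies
$$N\le C\Big(1+\frac{\sqrt{TW}}{\delta}\Big),\qquad W=\int_0^T|\dot x+\nabla f(x)|^2.\tag{1.4}$$
The constant does not depend on a Lipschitz constant, on the size of the region visited, or on the decrease of $f$. Thus, up to a constant, a definable gradient field adds nothing to the oscillation that an error of the same energy could produce alone. We deduce a finite-time upcrossing inequality for (1.1), and the convergence of all Lipschitz definable functions of $x_t$ under a stepsize condition with a sharp exponent.

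The closest earlier results fall into two groups.

(1) *Exact gradient trajectories.* Bounded trajectories of definable functions have finite length [Kur98]. Thom's gradient conjecture was proved in [KMP00], and its version at infinity is treated in [DJK26]. The stronger conjecture of Kurdyka and Moussu, that a trajectory enters a subanalytic set only finitely often, was recently proved in [Non26a]. It was extended to arbitrary o-minimal structures in [Non26b]. The case $W=0$ of (1.4) recovers non-oscillation in polynomially bounded structures, and we do not claim that consequence as new. Theorems on exact trajectories do not transfer to (1.1). Comparison by Gronwall's lemma loses an exponential factor, and errors that are arbitrarily small in $L^1$ can cause arbitrarily many passages (see section 2). Our proof does not use these theorems.

(2) *Methods with errors.* Tadić [Tad15] and Dereich and Kassing [DeK21] prove convergence of stochastic iterates on the event that they stay bounded. The latter reach stepsizes $t^{-\alpha}$ with $\alpha>2/3$, for more general functions and directions than ours, using noise moments of order greater than $1/(2\alpha-1)$. Bounded subgradient sequences are analyzed through neighborhoods of strata in [LaS25], [ChS26]. Patel, Zhang, and Tian [PZT22] allow the iterates to diverge and give conditions under which the function values still converge. We know of no earlier bound of the type (1.4).

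Our results have three limitations. The exponential function is excluded by (c). Runs with unbounded gradients are not covered by the convergence theorems. Finally, the general descent directions of [BeT00] are not allowed, and section 7 shows that they cannot be.

Sections 2–4 prove (1.4). Section 5 applies it to deterministic errors and incremental methods, and section 6 to stochastic errors. Section 7 shows that the stepsize exponents cannot be lowered.

## 2. Gradient curves with errors.

Fix an o-minimal structure on the real field in which every definable function of one variable grows at most polynomially. We use the following standard facts [vdD98], [vdM96]: definable choice, $C^2$ cell decomposition, dimension theory, and the uniform bound on the number of components in a definable family. We also use that a bounded definable function $\varphi(b,c)$ that is continuous in $c$ is jointly continuous for $b$ outside a nowhere dense set.

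The *number of passages* of a curve or sequence from $A$ to $B$ is the supremum of the $N$ for which there are $2N$ increasing times at which it lies alternately in $A$ and in $B$, starting with $A$.

**PROPOSITION 1.** *Let $(f,A,B)$ range over a definable family, where $f:\mathbb R^n\to\mathbb R$ is $C^1$ and $A,B\subset\mathbb R^n$. There is a constant $C$ such that (1.4) holds for every member of the family, every $\delta$ with $0<\delta\le\operatorname{dist}(A,B)$, and every absolutely continuous curve $x:[0,T]\to\mathbb R^n$.*

*Remarks.* (a) For semialgebraic data, $C$ depends only on $n$ and on the number and degrees of the defining polynomials.

(b) The case $f=0$ shows that the right-hand side has the correct order. Estimating the length of the curve gives only (1.4) with $W+2f(x(0))-2f(x(T))$ in place of $W$.

(c) The $L^2$ norm of the error cannot be replaced by an $L^p$ norm with $p<2$. Let $f(u,v)=\Lambda u\,\chi(v/\varepsilon)$, where $\chi$ is semialgebraic, $C^2$, and equal to $\operatorname{sign}s$ for $|s|\ge1$. Go around the rectangle $[-1,1]\times[-\varepsilon,\varepsilon]$, following the flow on the horizontal sides and moving at speed $\Lambda/\varepsilon$ on the vertical ones. In unit time this makes a number of circuits of order $\Lambda$. The $p$th power of the error has integral $O(\Lambda^p\varepsilon^{2-p})$, which vanishes as $\varepsilon\to0$.

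The following conventions apply through section 4. Every set and function is definable uniformly in the parameters of the family, to which we add a number $\sigma>0$. Constants, and the word *bounded*, are uniform in these parameters and in the curve. *Generic* means outside a closed nowhere dense definable set.

We need two lemmas. The first is a form of Gromov's derivative estimate (cf. [KuP97]). It is the only place where polynomial boundedness enters.

**LEMMA 1.** *Let $g$ be definable on an open set $U\subset\mathbb R^j$. There are a closed nowhere dense definable set $Z$ and a constant $C$ with the following properties. If the segment $\{z+se_k:|s|\le d\}$ lies in $U\setminus Z$, then*
$$d\,|\partial_kg(z)|\le\min\{2\sup|g|,\ C|g(z)|\}.$$
*If the segment obtained by multiplying $z_k$ by all factors in $[1/K,K]$ lies in $U\setminus Z$, then $|z_k\partial_kg(z)|\le2\sup|g|/\log K$.*

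*Proof.* Choose $Z$ so that, off $Z$, the function $g$ is $C^2$, and $g$, $\partial_kg$, $z_k\partial_kg$, $\partial_kg/g$ (where $g\neq0$), and their $k$th partial derivatives have locally constant signs. The absolute value of each of these four functions is monotone on the segment. On one side of $z$ it is therefore at least its value at $z$. Integration gives the two bounds involving $\sup|g|$.

Integration also shows that if $d|\partial_kg/g|\ge R$ at $z$, then the ratio of two values of $g$ on the segment is at least $e^R$. If this happened in the family for every $R$, definable choice would give a definable function of $R$ that is at least $e^R$. ∎

**LEMMA 2.** *Let $M$ and $\Theta$ be definable manifolds, with $\Theta$ bounded. Let $G(b,\theta)$ be definable, $C^1$ near a definable set $P\subset M\times\Theta$, and bounded on $P$. There is a bounded definable map $\Psi$ on $M$ such that, for generic $b$, all $(b,\theta)\in P$, and all $v\in T_bM$,*
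$$|d_bG(v)|\le(1+|\nabla_\theta G|)\,|d\Psi(v)|.$$

*Proof.* Let $\mathcal C_b$ be the set of covectors $d_bG/(1+|\nabla_\theta G|)$ with $(b,\theta)\in P$. Given a definable section $\theta(b)$ of $P$, put $\Psi_\theta=(G(b,\theta(b)),\theta(b))$. By the chain rule, the covector $\alpha$ at $\theta(b)$ satisfies $|\alpha(v)|\le|d\Psi_\theta(v)|$ for generic $b$.

Suppose that $\mathcal C_b$ is unbounded for all $b$ in a small coordinate box. We then get a bounded definable family of maps $\Psi_R$ with $|\nabla\Psi_R|\ge R$ almost everywhere on the box. This is impossible, because their coordinates have a bounded number of monotonicity intervals on coordinate lines, so that $\int|\nabla\Psi_R|$ is bounded independently of $R$.

For generic $b$ we can therefore choose definably in $\mathcal C_b$ a basis of its span whose volume is at least half the supremum of such volumes. By Cramer's rule, every element of $\mathcal C_b$ has coordinates at most 2 in absolute value in this basis. Take for $\Psi$ a constant multiple of the list of the corresponding maps $\Psi_\theta$. ∎

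## 3. Motion relative to a manifold.

Write $e=\dot x+\nabla f(x)$. A *$\sigma$-curve* is a polynomial curve, of any degree, on a compact interval $I$ with $|I|\le1$ and $\int_I|e|^2\le\sigma^2$. Definable functions along it are piecewise $C^1$, and differential inequalities will be understood to hold except at finitely many times. The curve is *$\epsilon$-short* if $\int_I(1+|e|^2/\sigma^2)\le\epsilon$. To *cut* a curve is to divide it into a bounded number of subarcs. Every $\sigma$-curve can be cut into $\epsilon$-short ones.

Let $S\subset\mathbb R^n$ be the graph of a definable $C^2$ map with bounded derivative over an open set $U\subset\mathbb R^j$, where $j<n$. We use $z\in U$ as the coordinate of $\xi\in S$. Let $M\subset\mathbb R^n\times(0,\infty)$ be either the *cylinder* $S\times(0,\infty)$ or the *graph* of a positive definable function on $S$. Its points are written $b=(\xi,r)$.

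We call $b$ *$K$-remote* from a set $Z\subset M$ if two conditions hold. The ball $|z'-z|\le Kr$ lies in $U$. No point of $Z$ lies over this ball, where for the cylinder we count only points with height in $[r/K,Kr]$. By Lemma 1, for any finite list of definable functions $g$ and bounded definable functions $\Psi$ on $M$, there is a closed nowhere dense $Z$ such that
$$r|\nabla g|\le C|g|,\qquad r|\nabla\Psi|\le C/\log K\tag{3.1}$$
at $K$-remote points. Here $C$ is independent of $K\ge2$.

Let $Q(b)$ be a definable matrix whose columns form an orthonormal basis of the normal space of $M$ in $\mathbb R^{n+1}$. For a unit vector $\theta$, put
$$\nu=Q(b)\theta=(\nu',\nu_0),\qquad y=\frac{\nu'}{1-\nu_0},\qquad \ell=\frac r{1-\nu_0},\qquad X(b,\theta)=\xi+ry.$$
On the cylinder, $\nu_0=0$, and these are polar coordinates around $S$. On a graph, the fibers $X(b,\cdot)$ are spherical caps that fill a tube around $S$. The map $X$ is the hyperbolic Gauss map of $M$ (cf. [Eps86]).

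Fix $\kappa\in(0,1]$, and let $\Theta_b=\{\theta:\nu_0\le1-\kappa\}$. On this compact set, $r/2\le\ell\le r/\kappa$. A *lift* of a curve is a continuous definable pair $(b,\theta)$ with $x=X(b,\theta)$, $\theta\in\Theta_b$, and $r\ge\sigma$.

The next lemma contains all the dynamics. Its last step uses the curve of minimal gradients from [Kur98], [DaK06] to build a control function in the sense of [KMP00]. We truncate the slope of that function, and this is what allows errors in $L^2$.

**LEMMA 3.** *There are a closed nowhere dense definable set $Z\subset M$, positive constants $K,\epsilon,C_0$, finitely many definable vector fields $V_i$ on $M$, and a bounded definable function $\Gamma(b,c)$ as follows. In the variable $c$, the function $\Gamma$ is continuous, nondecreasing, and zero near $-\infty$. Along any lift of an $\epsilon$-short $\sigma$-curve whose points $b$ are $K$-remote from $Z$:*

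(a) *$\Gamma=\Gamma(b,f(x))$ is the sum of a nonincreasing function of time and a function of oscillation at most $1/20$.*

(b) *$\int(|\dot\theta|+|\dot\nu|)\le C_0$. If the oscillation of $\Gamma$ is less than $1/2$, then also $\int|\dot b-V_i|/r\le C_0$ for some $i$.*

(c) *Given a definable function $h$ on $M$, we can choose $Z$ and $\epsilon$ so that $\int|\dot\nu|\le1/2$ whenever $f(x)\le h(b)$ at the initial time and $f(x)\ge h(b)$ at the final time.*

*Proof.* We enlarge $Z$ so that $M$ is $C^2$ off $Z$, and so that every function of $b$ introduced below is $C^1$ off $Z$ and obeys (3.1). We take $K$ so large that the bounded functions in Steps 1–4 satisfy $r|\nabla\Psi|\le\zeta$. The small number $\zeta$ is chosen last, and the constants $C$ do not depend on it. Put
$$F(b,\theta)=f(X(b,\theta)),\qquad p=|\nabla_\theta F|/r^2,\qquad\eta=|e|/r.$$

*Step 1: Equations of motion.* Let $J(v',v_0)=v'+v_0y$. Since $|y|^2=(1+\nu_0)/(1-\nu_0)$, the map $J$ is an isometry from $\nu^\perp$ onto $\mathbb R^n$. Differentiation gives $dX=J(db+\ell\,d\nu)$. Define $a\in\nu^\perp$ by $Ja=\nabla f(X)$. Then
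$$\dot b+\ell\dot Q\theta+\ell Q\dot\theta=-a+O(|e|),\tag{3.2}$$
$$\nabla_\theta F=\ell Q^Ta,\qquad d_bF(v)=a\cdot\big(v+\ell\,dQ(v)\theta\big).$$
The normal part of (3.2) is
$$\dot\theta=-\ell^{-2}\nabla_\theta F+O(|\dot Q|+\eta).\tag{3.3}$$

Let $\Pi$ be the projection onto $T_bM$. The operator $\Sigma v=\Pi\,dQ(v)\theta$ is a shape operator up to sign, so it is symmetric. Hence $\nabla_bF=\Pi a+\ell\Sigma\Pi a+O(rp)$. The tangential part of (3.2) gives $\Pi a=-\dot b+O(r|\dot Q|+r\eta)$. Since $|\Sigma\dot b|\le|\dot Q|$ and $\ell|\Sigma|\le C$, we obtain
$$|\dot b+\nabla_bF|\le Cr(p+|\dot Q|+\eta).\tag{3.4}$$
No term proportional to $|\dot b|$ appears on the right. This matters because $\dot b$ may be arbitrarily large.

*Step 2: Reference levels.* For each value $c$ of $F$ on $\Theta_b$, choose definably a point $\theta^*(c)\in\Theta_b$ that minimizes $|\nabla_\theta F|$ on that level. For all but finitely many such $c$, we have $\nabla_\theta F\cdot\partial_c\theta^*=1$. Thus $\lambda=\|\partial_c\theta^*\|_1$ satisfies
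$$\lambda\,|\nabla_\theta F|\ge1\tag{3.5}$$
on the whole level. Apply Lemma 1 in the variable $c$, with $b$ as a parameter. It gives a bounded number of definable levels $c_1(b)<c_2(b)<\cdots$, including the exceptional values, such that $\lambda\le C/\min_i|c-c_i|$. Therefore
$$\min_i|F-c_i|\le Cr^2p.\tag{3.6}$$

We also have
$$|\nabla_bF-\nabla c_i|\le C\big(|F-c_i|/r+rp+r\big).\tag{3.7}$$
Indeed, choose $\theta_i(b)\in\Theta_b$ maximizing the ratio of the left-hand side to the parenthesis. Apply (3.1) to $g=F(b,\theta_i(b))-c_i(b)$ and to the bounded map $\theta_i$. The chain rule gives (3.7) at $\theta_i(b)$, and hence on $\Theta_b$.

Set $\lambda=0$ where it is undefined, and let
$$\varphi_0(b,c)=\int_{-\infty}^c\lambda,\qquad u_0=\varphi_0(b,F),\qquad\Delta_i=c_{i+1}-c_i,\qquad G_i=\frac{F-c_i}{\Delta_i}.$$
The integral is a sum of variations of the coordinates of $\theta^*$ over a bounded number of monotonicity intervals. It is therefore definable and bounded.

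Let $\Psi$ consist of the entries of $Q$ and of the maps given by Lemma 2 for each $G_i$, on the set where $0\le G_i\le1$, and for $u_0$, on the set where $\varphi_0$ is $C^1$ near $(b,F)$. Define
$$V_i=-\nabla c_i,\qquad\omega_i=1+|d\Psi(V_i)|.$$
Call $c_i$ *near* if $|F-c_i|\le3\min_k|F-c_k|$. We have $|\dot Q|\le|\dot\Psi|\le\omega_i+\zeta|\dot b-V_i|/r$. When $c_i$ is near, (3.4), (3.6), and (3.7) therefore give
$$|\dot b-V_i|\le Cr(p+\omega_i+\eta),\qquad|\dot\Psi|\le\omega_i+C\zeta(p+\omega_i+\eta).\tag{3.8}$$

*Step 3: The function $\Gamma$.* For a large constant $H$, call the gap $(c_i,c_{i+1})$ *wide* if $\Delta_i\ge Hr^2\omega_i$, and *narrow* otherwise. Enlarge $Z$ so that the number of levels and this classification are locally constant off $Z$.

Suppose that the gap is wide and $1/4\le G_i\le3/4$. Then $c_i$ is near, and (3.6) gives $|\nabla_\theta G_i|\ge1/C$ and $p\ge H\omega_i/C$. For $H$ large and $\zeta$ small, Lemma 2, (3.3), and (3.8) yield
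$$\begin{aligned}\dot G_i&\le|\nabla_\theta G_i|\big(-\kappa^2p+C|\dot\Psi|+C\eta\big)\\&\le|\nabla_\theta G_i|\big(-\kappa^2p/2+C\eta\big)\le C|\nabla_\theta G_i|\frac{\eta^2}p=\frac{Cr^2\eta^2}{\Delta_i}\le C\eta^2.\end{aligned}$$
Fix such an $H$, on which later constants may depend. Define
$$\Gamma(b,c)=\sum_{i\text{ wide}}\max\Big\{0,\ \min\Big\{\frac12,\ \frac{c-c_i}{\Delta_i}-\frac14\Big\}\Big\}.$$
Then $\dot\Gamma\le C\eta^2$. Since $\int\eta^2\le\epsilon$, part (a) follows.

Across a narrow gap, (3.1) gives $|V_i-V_{i+1}|=|\nabla\Delta_i|\le Cr\omega_i$. Consequently $|\omega_i-\omega_{i+1}|\le\omega_i/2$ for small $\zeta$. Group the levels into clusters joined by narrow gaps.

Suppose that $\Gamma$ has oscillation less than $1/2$. Its values then lie in an interval $((l-1)/2,(l+1)/2)$ with $l$ an integer, so one fixed cluster contains a near level at all times. Hence (3.8) holds throughout with a single index $i$. We write $V=V_i$ and $\omega=\omega_i$.

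*Step 4: Length.* Continue with the case just described, and put
$$\varphi(b,c)=\int_{-\infty}^c\min\Big\{\lambda,\frac1{r^2\omega}\Big\},\qquad u=\varphi(b,F).$$
The integrand is piecewise either $\lambda$ or constant in $c$. Thus $\varphi$ is definable and bounded, and we may assume that it is jointly continuous for $b\notin Z$. Moreover, $\varphi=\Phi(b,\varphi_0)$, where $\Phi$ is definable and is nondecreasing and 1-Lipschitz in its second argument.

For generic $b$, all values of $F$ except finitely many $h_k(b)$ are *regular*. By this we mean that $\varphi_0$ and $\Phi$ are $C^1$ near the relevant points, both integrals have their integrands as $c$-derivatives, and (3.5) holds. Let $\Psi'$ consist of the functions $\varphi(b,h_k(b))$ and of the maps given by Lemma 2 for $\Phi$ and for $(F-h_k)/r^2$ on $\{F=h_k\}$. We include these for every possible $i$. We claim that
$$\dot u+\kappa^2p/4\le C\big(\omega+\eta^2+|\dot\Psi'|\big).\tag{3.9}$$

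At a regular value, $|\nabla_\theta u_0|\ge1$ and $q:=|\nabla_\theta u|=\min\{|\nabla_\theta u_0|,p/\omega\}$. Differentiate $u=\Phi(b,u_0)$ and use Lemma 2, (3.3), and (3.8). This gives
$$\dot u\le2|\dot\Psi'|+q\big(-\kappa^2p/2+C_1(\omega+\eta)\big)$$
for some $C_1\ge1$. If $p\ge4C_1\kappa^{-2}(\omega+\eta)$, then $q\ge1$ and (3.9) follows. Otherwise $p\le C(\omega+\eta)$, and
$$q(\omega+\eta)\le C(\omega+\eta)^2/\omega\le C(\omega+\eta^2).$$
This again gives (3.9).

On a time interval where $F=h_k(b)$, we have $|\dot u|\le|\dot\Psi'|$. Differentiating $(F-h_k)/r^2=0$ gives
$$0\le p\big(-\kappa^2p/2+C(\omega+\eta)\big)+(1+p)|\dot\Psi'|.$$
Thus $p\le C(\omega+\eta+|\dot\Psi'|)$, and the claim holds here too.

Let $\tilde\Psi=(\Psi,\Psi')$ and $\tilde\omega=1+\|d\tilde\Psi(V)\|_1\ge\omega$. By (3.8), the time derivative of $\tilde\Psi$ differs from $d\tilde\Psi(V)$ by at most $C\zeta(p+\omega+\eta)$. Enlarge $Z$ so that each component of $d\tilde\Psi(V)$ has locally constant sign off $Z$. Then
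$$\int\tilde\omega\le|I|+C\operatorname{osc}\tilde\Psi+C\zeta\int(p+\omega+\eta).$$
Combine this with the integral of (3.9) and absorb the terms containing $\zeta$. We get
$$\int(p+\tilde\omega+\eta)\le C\big[(u_{\rm initial}-u_{\rm final})_++\operatorname{osc}\tilde\Psi+\epsilon\big].\tag{3.10}$$
The right-hand side is bounded. By (3.3) and (3.8), a multiple of the integrand bounds $|\dot\theta|+|\dot\nu|+|\dot b-V|/r$. By (a), any curve in the lemma can be cut into arcs on which $\operatorname{osc}\Gamma<1/2$. This proves (b).

For (c), enlarge $Z$ so that the bounded functions $\tilde\Psi$, $\Gamma(b,h(b))$, and $\varphi(b,h(b))$ have oscillation at most $\epsilon$ on each component of $M\setminus Z$. Monotonicity in $c$ gives $\Gamma_{\rm initial}-\Gamma_{\rm final}\le\epsilon$, so $\operatorname{osc}\Gamma<1/2$ by (a). It also gives $u_{\rm initial}-u_{\rm final}\le\epsilon$. Now (3.10) yields $\int|\dot\nu|\le C\epsilon\le1/2$. ∎

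## 4. Proof of the inequality.

We argue by induction on the dimension of $S$. Lemma 3 controls the curve near the regular part of $S$, and the induction hypothesis controls it elsewhere.

Write $d_Y$ for the distance to a set $Y$, with $d_\emptyset=\infty$. A *cone* is a set
$$\{x:d_S(x)+\sigma\le\epsilon_1d_Y(x)\},$$
where $\epsilon_1>0$ is a constant and $Y\subset\overline S$ is a closed definable set of dimension less than $j$ that contains $\overline S\setminus S$. We *narrow* the cone by enlarging $Y$ and reducing $\epsilon_1$.

The coordinate ball of radius $d_Y(\xi)/C$ around $\xi\in S\setminus Y$ lies in $U$ and avoids $Y$. By Lemma 1, we can therefore arrange that
$$|\nabla g|\le C|g|/d_Y\tag{4.1}$$
for any finite list of definable functions on $S$. We include the first derivatives of the map defining $S$. In a narrow cone, $x$ then has a unique nearest point $\pi x\in S$, which depends continuously on $x$.

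Along a curve in the cone, $\pi x$ stays in one component of $S\setminus Y$. After narrowing, any given definable condition on $\pi x$ thus holds throughout the curve or nowhere on it. Likewise, any given bounded definable function of $\pi x$ has as small an oscillation as we wish. We abbreviate $d_S(x)$ to $d$, and $\rho(\pi x)$ to $\rho$.

**LEMMA 4.** *Let $\rho\ge\sigma$ be definable on $S$, and let $M$ be its graph. Fix $R\ge1$, $\delta\in(0,1)$, $K$, and a closed nowhere dense definable set $Z\subset M$. Put $\kappa=2/(1+4R^2)$. There is a cone in which every $\sigma$-curve has one of the following properties.*

(a) *$d+\sigma\le\delta\rho$ throughout.*

(b) *Every subarc on which $d\le R\rho$ has a lift that is $K$-remote from $Z$. This lift satisfies $|r/\rho-1|\le\delta$ and $\big||y|-d/\rho\big|\le\delta$. Whenever $d=\rho$, it has $b=(\pi x,\rho)$ and $\nu_0=0$.*

*Proof.* Let $Y$ contain the projection of $Z$, and let (4.1) hold for $\rho$ and its first derivatives. Keep this $Y$ fixed, and take $\zeta$ small. In a narrower cone, the inequality $\rho\le\zeta d_Y(\pi x)$ holds throughout the curve or nowhere. In the second case (a) holds, once the cone is narrow enough.

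In the first case, rescale so that $\rho(\pi x)=1$. On the unit ball of $S$ around $\pi x$, the surface is $C^2$-close to its tangent plane and $\rho$ is $C^2$-close to 1. The function
$$\xi\mapsto|x-\xi|^2/\rho(\xi)+\rho(\xi)$$
is then $C^2$-close to $|\xi-\pi x|^2$ plus a constant. It has a unique critical point $\xi$ in this ball, close to $\pi x$ and continuous in $x$. Put
$$r=\rho(\xi),\qquad y=\frac{x-\xi}r,\qquad\nu=\frac{(2y,\ |y|^2-1)}{|y|^2+1}.$$
The critical point equation is $2y\cdot d\xi+(|y|^2-1)\,d\rho=0$, which says that $\nu$ is normal to $M$. This defines the lift, and the estimates and remoteness hold for small $\zeta$. If $d=\rho$, the point $\xi=\pi x$ solves the equation. ∎

Call a bounded function *steady* if, for every $\delta>0$, each $\sigma$-curve can be cut into arcs on which its oscillation is at most $\delta$. Call it *steady near $S$* if, for every $\delta>0$, this is true for the $\sigma$-curves in some cone. The cone and the bound on the number of arcs may depend on $\delta$.

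Fix a definable 1-Lipschitz function $\phi\ge0$, and put
$$\psi=\min\{1,\ \phi/(d_S+\sigma)\}.$$
Our aim is to show that $\psi$ is steady near $S$. Fix the required oscillation $\delta_0$, and note that
$$|\psi(x)-\psi(x')|\le2|x-x'|/(d_S(x)+\sigma).$$
This has the following consequence for either kind of $M$.

(P) Given $R'$, we can enlarge $Z$ so that every curve in Lemma 3 with $r\le R'(d+\sigma)$ can be cut into arcs on which $\operatorname{osc}\psi\le\delta_0$.

Indeed, moving $\theta$ away from the curve by a small amount $s$ changes $\psi(X(b,\theta))$ by at most $Cs$. Take a fine finite net $\{\theta_k\}$ of the sphere. Enlarge $Z$ so that each $\psi(X(b,\theta_k))$, set to zero where undefined, is nearly constant on the components of $M\setminus Z$. Then cut the curve into arcs on which $\theta$ has small length, using Lemma 3(b).

Apply Lemma 3 and (P) to the cylinder, with $\kappa=R'=1$, and keep the resulting $Z,K,C_0,V_i,\Gamma$ fixed. After enlarging $Y$, the part of $Z$ over $S\setminus Y$ with height at least $\sigma$ lies in the graphs of continuous definable functions
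$$\sigma=\rho_0\le\rho_1\le\cdots\le\rho_m.$$
Set $\rho_{m+1}=\infty$ and $K_1=3K$. Define *band $i$* by $K_1\rho_i\le d\le\rho_{i+1}/K_1$. By (4.1), in a narrow cone each finite $\rho_i$ varies by less than a factor 2 on the coordinate ball of radius $Kd$. A curve in a band therefore has the $K$-remote lift with $b=(\pi x,d)$.

It remains to prevent the curve from moving back and forth between bands.

**LEMMA 5.** *Each function $\chi_i=d/(d+\rho_i)$, $0\le i\le m$, is steady near $S$.*

*Proof.* We use downward induction on $i$. If $i<m$, steadiness of $\chi_{i+1}$ lets us cut the curve into arcs on which either $d\ge\rho_{i+1}/(2K_1)$ or $d\le\rho_{i+1}/K_1$. On arcs of the first kind, $\chi_i$ is a uniformly continuous function of $\chi_{i+1}$ and of the bounded function $\rho_i/\rho_{i+1}$ of $\pi x$. These arcs are therefore settled. We may assume that $d\le\rho_{i+1}/K_1$, which is automatic if $i=m$. We also cut the curve so that it is short enough for the applications of Lemma 3 below.

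Fix $\delta>0$, $\Lambda>2C_0+1$, and $a_0\ge\max\{K_1,1/\delta\}$. For fixed $\xi$, the derivatives of $\log(r/\rho_i)$ along the fields $V_l$ are definable functions of $r$. Their total number of sign changes is bounded. Among a bounded number of values $a=a_0e^{(2k+1)\Lambda}$, $k\ge0$, there is thus one for which each of them is nonnegative throughout, or nonpositive throughout, the interval $a\rho_i\le r\le ae^\Lambda\rho_i$. Narrow the cone so that $a$ and these signs are constant along the curve. Put
$$\rho=a\rho_i,\qquad s=\log(d/\rho).$$

Where $s\ge-\Lambda$, the curve lies in band $i$ and $\chi_i\ge1-\delta$. Where $s\le\Lambda$, we apply Lemmas 3 and 4 to the graph of $\rho$, with $R=e^\Lambda$ and a sufficiently small tolerance. Under Lemma 4(a), we have $\chi_i\le\delta$ throughout and are done. Under Lemma 4(b), the bound on $\int|\dot\nu|$ lets us cut each arc with $s\le\Lambda$ into arcs on which $\operatorname{osc}\chi_i\le\delta$. It therefore suffices to bound the number of passages between $s=-\Lambda$ and $s=\Lambda$.

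After the first visit to $-\Lambda$, consider the successive alternating hitting times of $\Lambda$ and $-\Lambda$. Let $\tau_k$ be the last time with $s=0$ before the $k$th hit of $\Lambda$. Let $\tau_k'$ be the last such time before the next hit of $-\Lambda$. We follow the cylinder's function $\Gamma$ through one cycle.

On $[\tau_k,\tau_k']$ the curve lies in the band and crosses $0\le s\le\Lambda$ in both directions. Suppose that $\operatorname{osc}\Gamma<1/2$ there, and let $V_l$ be given by Lemma 3(b). One of the two crossings goes against the sign of $ds(V_l)$. Since $|ds(v)|\le2|v|/r$ in a narrow cone, this forces $\Lambda\le2C_0$, which is false. Hence $\operatorname{osc}\Gamma\ge1/2$, and Lemma 3(a) gives
$$\Gamma(\tau_k')\le\Gamma(\tau_k)-2/5.\tag{4.2}$$

On $[\tau_k',\tau_{k+1}]$ we have $s\le\Lambda$, so the curve lifts to the graph of $\rho$. At both endpoints this lift has the same point $b$ as the cylinder lift, and $\nu_0=0$. In between, $|y|$ falls below $1/2$, so $\nu_0$ falls below $-3/5$. Thus $\int|\dot\nu|>1/2$.

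For each of the finitely many relevant positive multiples $\beta$ of $1/5$, define on the graph
$$h_\beta(b)=\min\{c:\Gamma(b,c)\ge\beta\},$$
with value zero if the set is empty. We may assume that emptiness does not change along the curve $\pi x$, and that Lemma 3(c) holds on the graph for each $h_\beta$. If $\Gamma(\tau_k')<\beta\le\Gamma(\tau_{k+1})$, then $f(x)$ starts below $h_\beta$ and ends at or above it. This contradicts $\int|\dot\nu|>1/2$. Consequently
$$\Gamma(\tau_{k+1})\le\Gamma(\tau_k')+1/5.\tag{4.3}$$
By (4.2) and (4.3), every cycle lowers the bounded function $\Gamma$ by at least $1/5$. ∎

**LEMMA 6.** *The function $\psi$ is steady near $S$.*

*Proof.* By Lemma 5, we can cut the curve into short arcs on each of which every ratio $d/\rho_i$ stays in one of the ranges $[0,1/K_1]$, $[1/(2K_1),2K_1]$, or $[K_1,\infty)$.

If some $i$ has the middle range, or if $i=0$ has the first, then $d\le2K_1\rho_i$ and $\rho_i\le2K_1(d+\sigma)$. Apply Lemma 4 and (P) to the graph of $\rho_i$. The second inequality excludes alternative (a) of Lemma 4 when its tolerance is small. Every other arc lies in a band, where (P) for the cylinder applies. In both cases we obtain arcs with $\operatorname{osc}\psi\le\delta_0$. ∎

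*Proof of Proposition 1.* We first show that $\min\{1,\phi/(d_S+\sigma)\}$ is steady for every nonempty definable set $S$ of dimension $j<n$ and every definable 1-Lipschitz $\phi\ge0$. We use induction on $j$.

Each $j$-plane is a graph of bounded slope over some coordinate $j$-plane. By cell decomposition, $S$ is therefore the union of a set of lower dimension and finitely many graphs as in section 3, after permutations of coordinates. The function associated with a union is the maximum of those associated with its parts. We may thus assume that $S$ is one such graph.

Given $\delta_0$, take the cone from Lemma 6, with $\epsilon_1\le1$. If $Y$ is empty, as it is for $j=0$, the cone is all of $\mathbb R^n$ and we are done. Otherwise the induction hypothesis shows that
$$\psi_1=\frac{d_S+\sigma}{d_Y+\sigma},\qquad\psi_2=\min\Big\{1,\frac\phi{d_Y+\sigma}\Big\}$$
are steady. Cut the curve into arcs on which either $\psi_1\le\epsilon_1/2$ or $\psi_1\ge\epsilon_1/4$. Arcs of the first kind lie in the cone. On arcs of the second kind, $\psi=\min\{1,\psi_2/\psi_1\}$ is a uniformly continuous function of steady functions. This completes the induction.

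Now let $A$ and $B$ be nonempty and at distance at least $\sigma$. Take $S=\partial A$ and $\phi=d_A$. Then $\psi=0$ on $A$ and $\psi\ge1/2$ on $B$. Hence a $\sigma$-curve makes a bounded number of passages.

Finally, consider a curve as in the proposition, with $W<\infty$. Replace $A$ and $B$ by their $\delta/4$-neighborhoods, and set $\sigma=\delta/2$. By approximation in $H^1$, it suffices to treat polynomial curves. Let $k=1+\lfloor\sqrt{TW}/\sigma\rfloor$. Divide $[0,T]$ into at most $2k$ intervals $I$, each of length at most $T/k$ and with $\int_I|e|^2\le W/k$. Rescaling $I$ to unit length gives a $\sigma$-curve for $|I|f$. These multiples of $f$ form a definable family, so $N\le Ck$. ∎

## 5. Deterministic and incremental gradient methods.

We first pass to an infinite horizon. A *statistic of order $k\ge0$* is a continuous definable function $\phi(\tau,x)$ on $[1,\infty)\times\mathbb R^n$ that is Lipschitz in $x$ with constant $O(\tau^k)$. Lipschitz definable functions of $x$ have order zero. Limits of statistics are taken in $[-\infty,\infty]$.

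**PROPOSITION 2.** *Let $f$ be definable and $C^1$. Let $y$ be a locally absolutely continuous curve with*
$$\int_1^\infty\tau^m|\dot y+\nabla f(y)|^2\,d\tau<\infty.$$
*Then $\phi(\tau,y(\tau))$ has a limit for every statistic of order $k<(m-1)/2$.*

*Proof.* Proposition 1 extends to time-dependent $C^1$ functions $g(s,x)$, and to closed sets in space-time whose sections at each time are at least $\delta$ apart. To see this, intersect the sets with a compact box containing the graph of the curve, and stretch the time axis by a factor $R$. Apply the proposition to the function $g(v/R,x)-Rv$ and the curve $(Rs,x(s))$. The additional error component is $\partial_sg/R$, which tends uniformly to zero as $R\to\infty$. By compactness, the stretched sets are eventually $\delta/2$ apart. The box and $R$ are parameters of a definable family.

Increase $k$ slightly to make it rational, and choose a rational $\beta>0$ with $1+\beta+2k\le m$. Put
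$$s=1-\tau^{-\beta},\qquad Y=\tau^ky,\qquad g(s,Y)=\frac{\tau^{1+\beta}}\beta\Big(\tau^{2k}f(\tau^{-k}Y)-\frac{k|Y|^2}{2\tau}\Big).$$
A change of variables gives
$$\int_0^1\Big|\frac{dY}{ds}+\nabla_Yg\Big|^2ds=\frac1\beta\int_1^\infty\tau^{1+\beta+2k}|\dot y+\nabla f(y)|^2d\tau<\infty.$$
For $a<b$, the sections of $\{\phi\le a\}$ and $\{\phi\ge b\}$ are a fixed positive distance apart in the variable $Y$.

For $s_1<1$, extend $g$ to all times by multiplying it by a piecewise polynomial $C^1$ cutoff that equals 1 on $[0,s_1]$ and is supported in $(-1,1)$. Treating $s_1$ as a parameter, we bound the number of upcrossings of $[a,b]$ independently of $s_1$. Since $a<b$ are arbitrary, the limit exists. ∎

From now on, put $\tau_t=1+\sum_{i<t}\gamma_i$.

**PROPOSITION 3.** *Assume (a) and (c) of section 1 and the error bound (1.2). Suppose that $\sum\gamma_t^3\tau_t^m<\infty$ for some $m>1$. Then either $\sup_t|\nabla f(x_t)|=\infty$ and $f(x_t)\to-\infty$, or $\phi(\tau_t,x_t)$ has a limit for every statistic of order $k<(m-1)/2$.*

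*Proof.* If the gradients are unbounded, then $f(x_t)\to-\infty$ by the theorem of [BeT00] stated in section 1. Otherwise interpolate the points $x_t$ linearly at the times $\tau_t$. The error of this curve on $[\tau_t,\tau_{t+1}]$ is at most $|w_t|+L|x_{t+1}-x_t|=O(\gamma_t)$, so Proposition 2 applies. ∎

For $\gamma_t\asymp t^{-\alpha}$, the stepsize hypotheses hold for all $\alpha\in(1/2,1]$.

The proposition covers the cyclic incremental gradient method for $f=\sum_if_i$, provided that the $\nabla f_i$ are Lipschitz and $|\nabla f_i|\le C(1+|\nabla f|)$. One cycle then satisfies (1.2), as shown in [BeT00, section 3]. Only the sum $f$ needs to be definable.

## 6. Stochastic gradient methods.

The direct interpolation of stochastic iterates has error energy of order $\sum\gamma_t$, which is too large. We reduce it to order $\sum\gamma_t^2$ by the familiar device of subtracting a filtered copy of the noise. Assume that $\gamma_tL\le1$, and let
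$$z_{t+1}=(1-\gamma_tL)z_t-\gamma_tw_t,\qquad y_t=x_t-z_t.\tag{6.1}$$
Then $y_{t+1}=y_t-\gamma_t(\nabla f(x_t)-Lz_t)$. Let $y(\tau)$ be the linear interpolation at the times $\tau_t$. On $[\tau_t,\tau_{t+1}]$ we have $|y(\tau)-x_t|\le2|z_t|+\gamma_t|\nabla f(x_t)|$, and therefore
$$|\dot y+\nabla f(y)|\le3L|z_t|+L\gamma_t|\nabla f(x_t)|.\tag{6.2}$$

**PROPOSITION 4.** *Let $(f,A,B)$ range over a definable family, with $\nabla f$ being $L$-Lipschitz and $\operatorname{dist}(A,B)\ge\delta>0$. Run (1.1) for $K$ steps, with deterministic stepsizes $0<\gamma_t\le1/L$ and $E[w_t\mid\mathcal F_t]=0$. Put*
$$T=\sum_{t<K}\gamma_t,\qquad V=\sum_{t<K}\gamma_t^2\,E\big[|w_t|^2+|\nabla f(x_t)|^2\big].$$
*Then the number $N$ of passages of $x_0,\dots,x_K$ from $A$ to $B$ satisfies*
$$E[N]\le C\Big(1+\frac V{\delta^2}+\frac{\sqrt{LTV}}\delta\Big),$$
*where $C$ depends only on the family.*

*Proof.* We may assume that $V<\infty$. Use (6.1) with $z_0=0$, but reset $z_{t+1}$ to zero whenever its norm would exceed $\delta/4$. Let $R_t$ indicate a reset at this step, and let $R=\sum_tR_t$. Then
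$$E\big[|z_{t+1}|^2+\delta^2R_t/16\big]\le(1-\gamma_tL)E|z_t|^2+\gamma_t^2E|w_t|^2.$$
Summation gives $\delta^2E[R]/16+L\sum\gamma_tE|z_t|^2\le V$.

The resets divide the iterates into $R+1$ blocks. Within a block, a passage of $x_t$ gives a passage of $y$ between the $\delta/4$-neighborhoods of $A$ and $B$. At most $R$ passages involve different blocks. By (6.2), the sum $W$ of the error energies of the blocks satisfies $E[W]\le18LV$. Proposition 1 on each block and the Cauchy–Schwarz inequality give
$$N\le C\big(1+R+\sqrt{TW}/\delta\big).$$
Take expectations and use Jensen's inequality. ∎

**PROPOSITION 5.** *Assume (a) and (c) of section 1 and the noise conditions (1.3). Suppose that*
$$\sum_t\gamma_t^2\tau_t^m<\infty\quad\text{for some }m>1.\tag{6.3}$$
*Then, with probability 1, either $\sup_t|\nabla f(x_t)|=\infty$ and $f(x_t)\to-\infty$, or $\phi(\tau_t,x_t)$ has a limit for every statistic of order $k<(m-1)/2$.*

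*Remarks.* (a) For $\gamma_t\asymp t^{-\alpha}$, condition (6.3) holds when $2/3<\alpha\le1$. The exceptional null set does not depend on $\phi$.

(b) The second alternative always holds if $f$ is bounded below or globally Lipschitz. In that alternative, each coordinate of $x_t$ has a limit. Either $x_t$ converges, or $|x_t|\to\infty$ and $x_t/|x_t|$ converges, as one sees by using $x/\sqrt{1+|x|^2}$.

(c) In the same alternative, $\nabla f(x_t)$ converges even if $f(x_t)\to-\infty$. Each nonnegative definable loss $f_i$ with Lipschitz gradient also has a limit along the run, because $\sqrt{f_i}$ is Lipschitz.

*Proof of Proposition 5.* By [BeT00], unbounded gradients imply $f(x_t)\to-\infty$ almost surely. Fix an integer $G$. Start (6.1) from zero at a large deterministic time, with $w_t$ replaced by zero whenever $|\nabla f(x_t)|>G$. For large $t$, we have $\gamma_tL\le1$ and $(\tau_{t+1}/\tau_t)^m\le1+\gamma_tL/2$. Hence $U_t=\tau_t^m|z_t|^2$ satisfies
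$$E[U_{t+1}\mid\mathcal F_t]\le(1-\gamma_tL/2)U_t+C\gamma_t^2\tau_t^m.$$
By (6.3) and the supermartingale convergence theorem, $U_t$ is almost surely bounded and $\sum\gamma_tU_t<\infty$.

On the event $\sup_t|\nabla f(x_t)|\le G$, no error has been replaced. Then (6.2) shows that $y$ satisfies the hypothesis of Proposition 2, after any smooth extension to the initial time interval. Thus $\phi(\tau_t,y_t)$ has a limit. Since $\tau_t^k|z_t|\to0$, the sequence $\phi(\tau_t,x_t)$ has the same limit. Take the union over $G$. ∎

## 7. The stepsize condition revisited.

The exponent $1/2$ for deterministic errors cannot be lowered. If $f=0$ and $\sum\gamma_t^2=\infty$, errors $w_t=\pm\gamma_t$ can move a scalar iterate back and forth forever.

General descent directions must also be excluded. For $f(u,z)=(1+z^2)^{-1/2}$ and $z_0>0$, the gradient iterates have infinite length. Adding $\pm|\nabla f|$ in the $u$-direction preserves the descent conditions of [BeT00] and can make $u_t$ oscillate.

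Our last result shows that the exponent $2/3$ is exact.

**PROPOSITION 6.** *Let $\gamma_t=\frac12(t+1)^{-\alpha}$ with $1/2<\alpha\le2/3$. There are a bounded semialgebraic function on $\mathbb R^3$ with Lipschitz gradient, an initial point, and errors satisfying (1.3), such that almost surely the first coordinate of $x_t$ is infinitely often at least $1$ and infinitely often at most $-1$.*

*Proof.* Choose semialgebraic $C^2$ functions $\chi$ and $\psi$ such that $\chi(s)=\operatorname{sign}s$ for $|s|\ge1$, $\psi(s)=\frac12(|s|-2)^2$ for $1\le|s|\le3$, and $\psi(s)=0$ for $|s|\ge4$. With $\varepsilon=\varepsilon(z)=(1+z^2)^{-3/4}$, define
$$f(u,v,z)=\frac1{\sqrt{1+z^2}}+\varepsilon^2\Big(\frac u{\sqrt{1+u^2}}\,\chi(v/\varepsilon)+\psi(v/\varepsilon)\Big).$$
This function is bounded. So is its Hessian, because $\chi'$ and $\psi'$ have compact support. Moreover, $\partial_zf=-z^{-2}+O(z^{-4})$ as $z\to\infty$, uniformly in $u$ and $v$.

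Start with $u_0=0$, $z_0$ large, and $v_0=2\varepsilon_0$, where $\varepsilon_t=\varepsilon(z_t)$. The noise will act only on $v$. Thus $z_t^3\sim3\tau_t$ and $\varepsilon_t^2\sim1/(3\tau_t)$. Put
$$\pi_t=\min\{\gamma_t^2/\varepsilon_t^2,\ \gamma_t/100\}\quad\text{if }u_t\operatorname{sign}v_t\le-1,$$
and $\pi_t=0$ otherwise. Let $\bar v_t=v_t-\gamma_t\partial_vf(x_t)$ and $v_{t+1}=\xi_t\bar v_t$. Conditionally on the past, $\xi_t$ equals $-1$ with probability $\pi_t$ and equals $(1+\pi_t)/(1-\pi_t)$ otherwise.

If $|v_t|/\varepsilon_t\in[1,3]$, then $\bar v_t$ has the sign of $v_t$, and $|\bar v_t|/\varepsilon_t\in[1+\gamma_t,3-\gamma_t]$. For large $z_0$, we also have $1\le|\xi_t|\varepsilon_t/\varepsilon_{t+1}\le1+\gamma_t/3$. By induction, $|v_t|/\varepsilon_t\in[1,3]$ for all $t$.

The multiplier $\xi_t$ has conditional mean 1 and variance at most $8\pi_t$. The error therefore has conditional mean zero and variance at most $72\pi_t\varepsilon_t^2/\gamma_t^2\le72$, so (1.3) holds.

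The first coordinate obeys
$$u_{t+1}=u_t-\gamma_t\varepsilon_t^2(1+u_t^2)^{-3/2}\operatorname{sign}v_t.$$
Suppose that the sign of $v_t$ is eventually constant. Since $\sum\gamma_t/\tau_t=\infty$, we then have $u_t\operatorname{sign}v_t\le-1$ for all large $t$. As $\gamma_t\tau_t\to0$, it follows that $\pi_t\sim3\gamma_t^2\tau_t\asymp t^{1-3\alpha}$, and so $\sum\pi_t=\infty$. By the conditional Borel–Cantelli lemma, this event has probability zero.

Thus the sign of $v_t$ changes infinitely often. Successive changes occur alternately with $u_t\le-1$ and with $u_t\ge1$. ∎
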